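# How far can Hellinger-UCB be improved: A sharp factor of two for two-term bandit indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the Hellinger-UCB algorithm of Yang, Wang and Mullhaupt can be improved without changing the shape of its closed-form index. We consider all indices of the form $g(\hat\mu)+\sigma(\hat\mu)\,b(N,t)$, where the score $g$ and the scale $\sigma$ may be designed freely and the bonus $b$ may be random. For Poisson rewards, and for Bernoulli rewards with means below $1/2$, we prove that every such index loses a factor of at least two against the Lai–Robbins bound in the worst case. Hellinger-UCB with $c=1/2$ loses exactly two, so it is optimal in this class. On the full Bernoulli model the loss is unbounded for every index in the class. We also compute the regret exponent of Hellinger-UCB on every instance with a unique best arm. It shows that the logarithmic bound claimed for $1/4<c<1/2$ is false. Finally, we construct families of two-term indices whose members all fail to be consistent, but which attain the Lai–Robbins bound when a member is drawn at random in each round.

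**Keywords:** Multi-armed bandit problem, Upper Confidence Bound, Hellinger distance, Regret lower bound, Variance stabilization

## 1 Introduction

### 1.1 Stochastic multi-armed bandit problem

In the stochastic multi-armed bandit problem [1], an agent faces $K\ge2$ arms with unknown means $\mu_1,\dots,\mu_K$. In round $t$ it pulls one arm and receives an independent reward from that arm. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $N_i(T)$ count the pulls of arm $i$ in the first $T$ rounds. The pseudo-regret is
$$\bar R_T=\sum_{i=1}^K\Delta_i\,\mathbb E[N_i(T)].$$
A policy is *consistent* if $\bar R_T=o(T^a)$ on every instance, for every $a>0$. Lai and Robbins [2, Theorem 2] showed that consistency forces exploration.

**Theorem 1.1 (Lai and Robbins).** Let the rewards come from a one-parameter exponential family whose means range over an open interval. For every consistent policy, every sub-optimal arm $i$ and every $\epsilon>0$,
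$$\lim_{T\to\infty}\mathbb P\Big\{N_i(T)\ge\frac{(1-\epsilon)\log T}{KL(\mu_i,\mu^*)}\Big\}=1 .$$
Hence $\liminf_T\bar R_T/\log T\ge C(\boldsymbol\mu):=\sum_{i:\Delta_i>0}\Delta_i/KL(\mu_i,\mu^*)$.

Auer, Cesa-Bianchi and Fischer [3] obtained logarithmic regret with UCB1, which adds a bonus to the empirical mean. Audibert, Munos and Szepesvári [4] used a Bernstein-type index with three terms. Garivier and Cappé [5] and Cappé et al. [6] proved that KL-UCB attains the constant $C(\boldsymbol\mu)$, at the cost of finding a root for each arm. IMED, by Honda and Takemura [7], also attains it, by comparing each arm with the best empirical mean. Liu et al. [8] analysed closed-form indices built from lower bounds on $KL$, one of which is the Hellinger distance.

### 1.2 Closed-form indices for the cold start problem

Yang, Wang and Mullhaupt [9] proposed Hellinger-UCB for ranking thousands of new items within milliseconds. They state that it has logarithmic regret whenever its exploration constant $c$ exceeds $1/4$, and that it reaches the lower bound. For Bernoulli and Poisson rewards, their rule amounts to applying the classical variance-stabilizing transformation [10] and then adding a bonus.

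One could try to improve this rule with another transformation, a data-dependent scale, another exploration schedule or a randomized bonus. For Gaussian and gamma rewards, KL-UCB itself has this shape, so the shape is not an obstacle in general. Our main result, Theorem 3.2, gives the exact limit of all these changes for clicks and counts. They cannot bring the worst-case ratio to $C(\boldsymbol\mu)$ below two.

The closest earlier lower bounds concern particular indices or other classes of policies. Salomon, Audibert and El Alaoui [11] studied the empirical mean plus a reduced bonus and found its worst-case regret exponent. Fan and Glynn [12] expressed the regret tails of KL-UCB, including under misspecification, through ratios of divergences. Our Theorem 3.3 uses the same mechanism as these two papers, namely an unlucky start of the best arm. Garivier, Kaufmann and Lattimore [13] found a factor of two for explore-then-commit policies on Gaussian arms. Gore and Kalyanakrishnan [14] combined a coupling of two instances with Theorem 1.1 to rule out indices that are updated only when their arm is pulled. We combine Theorem 1.1 with a different coupling. To our knowledge, no bound stronger than Theorem 1.1 was known to hold for all transformations, scales and bonuses.

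## 2 Setup And Notations

The rewards come from a non-degenerate exponential family $e^{\theta x-\psi(\theta)}\nu(dx)$ with open natural parameter space. We assume that $\nu$ is supported in $[0,\infty)$ and has an atom at $0$. The means then fill an interval $(0,\bar\mu)$. We write $P_\mu$ for the member with mean $\mu$ and $V(\mu)$ for its variance, and we let $P_0$ be the point mass at $0$. The examples are:

- Bernoulli rewards, with $V(\mu)=\mu(1-\mu)$;
- Poisson rewards, with $V(\mu)=\mu$;
- negative binomial rewards, with $V(\mu)=\mu+\mu^2/r$;
- Tweedie (compound Poisson–gamma) rewards [15], with $V(\mu)=v\mu^p$ and $1<p<2$.

For $0\le x\le y<\bar\mu$, the Kullback–Leibler divergence of $P_x$ from $P_y$ is
$$KL(x,y)=\int_x^y\frac{u-x}{V(u)}\,du. \tag{2.1}$$
Let $H^2(x,y)=1-\int\sqrt{dP_x\,dP_y}$ be the squared Hellinger distance, and put $B(x,y)=-\log(1-H^2(x,y))$. Directly from the definitions,
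$$KL(0,y)=2B(0,y)=-\log P_y(\{0\}). \tag{2.2}$$

The agent knows $K$, the family, and an interval $M=(0,\mu_{\max})\subseteq(0,\bar\mu)$ containing all the means. It does not know the horizon. An *instance* is a vector $\boldsymbol\mu\in M^K$ whose entries are not all equal, and $\mu^\circ$ denotes its largest sub-optimal mean. The *ratio* of a policy is
$$\kappa=\sup_{\boldsymbol\mu}\ \limsup_{T\to\infty}\frac{\bar R_T}{C(\boldsymbol\mu)\log T}.$$
A policy with $\kappa<\infty$ is consistent, and $\kappa=1$ means that it attains the Lai–Robbins bound on every instance.

In an index for round $t$, the symbols $N_i$ and $\hat\mu_i$ denote the count and the empirical mean of arm $i$ before that round. We abbreviate $\delta=\log t/N_i$. The notation $f\asymp h$ means that $f/h$ lies between two positive constants.

## 3 The Two-Term Indices

### 3.1 Main definition

**Definition 3.1.** A *two-term policy* pulls each arm once, and afterwards pulls an arm that maximizes
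$$I_i(t)=g(\hat\mu_i)+\sigma(\hat\mu_i)\,b_i(N_i,t).$$
Ties may be broken by any rule. The real functions $g,\sigma$ and the real random variables $b_i(n,t)$ satisfy the following conditions.

1. On $M$, the score $g$ is continuous and strictly increasing, and the scale $\sigma$ is continuous and positive.
2. The collection of bonuses $b_i(n,t)$ is independent of the rewards, and $\max\{b_i(n,t),0\}$ is non-increasing in $n$.
3. Almost surely, $\max_{t/2\le n\le t}|b_i(n,t)|\to0$ as $t\to\infty$.

So more pulls never increase a positive bonus, and the bonus vanishes for an arm that receives half of all pulls. The bonuses may otherwise have any joint distribution. No formula is required for $g$, $\sigma$ or $b$.

The class contains UCB1, anytime MOSS [16], Gaussian Thompson sampling [17] and Boltzmann–Gumbel exploration [18], each after any transformation $g$ and with any plug-in scale $\sigma$. Our lower bounds use only that $\hat\mu_i\to\mu_i$ almost surely as $N_i\to\infty$. They therefore also cover means smoothed by pseudo-counts.

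Hellinger-UCB [9] with constant $c>0$ maximizes
$$U_i(t)=\sup\{y:\ B(\hat\mu_i,y)\le c\,\delta\}.$$
For the families in Table 1, $B(x,y)$ depends only on a difference $z=g(y)-g(x)$. Then $U_i$ is a non-decreasing function of $g(\hat\mu_i)+b$, so Hellinger-UCB is a two-term policy with $\sigma=1$. In the Bernoulli case the two-term form also breaks ties among arms with $U_i=1$.

| Rewards | Score $g(x)$ | $1-H^2(x,y)$ | Bonus $b$ |
|---|---|---|---|
| Bernoulli | $\arcsin\sqrt x$ | $\cos z$ | $\arccos e^{-c\delta}$ |
| Poisson | $\sqrt x$ | $e^{-z^2/2}$ | $\sqrt{2c\delta}$ |
| Negative binomial | $\operatorname{arsinh}\sqrt{x/r}$ | $(\cosh z)^{-r}$ | $\operatorname{arcosh}e^{c\delta/r}$ |

*Table 1: Hellinger-UCB as a two-term policy.*

### 3.2 Optimality of Hellinger-UCB among two-term policies

The following theorem is our main result.

**Theorem 3.2.** Let $K\ge2$.

(a) Suppose that $V(\mu)\sim v\mu^p$ as $\mu\to0$, where $v>0$ and $1\le p<2$. Then, for every $\mu_{\max}$, every two-term policy has
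$$\kappa\ge\frac{2}{2-p}.$$
In particular, $\kappa\ge2$ for Bernoulli, Poisson and negative binomial rewards.

(b) For Bernoulli rewards with $M=(0,1)$, every two-term policy has $\kappa=\infty$.

(c) Hellinger-UCB with $c=1/2$ has $\kappa=2$ for Poisson rewards, for negative binomial rewards, and for Bernoulli rewards with $\mu_{\max}\le1/2$. For Tweedie rewards, the index $\hat\mu_i^{\,1-p/2}+\sqrt{v(2-p)\delta}$ has $\kappa=2/(2-p)$.

*Proof.* See Appendix A.1. ∎

The factor two arises as follows. For Poisson rewards, $KL(x,y)/(\sqrt y-\sqrt x)^2$ tends to $1$ as $x/y\to0$ and to $2$ as $x/y\to1$. In the long run, a two-term policy sees a pair of means only through the number $(g(y)-g(x))/\sigma(x)$. We show that no choice of $g$ and $\sigma$ separates these two kinds of pairs at all small scales. The exploration that Theorem 1.1 requires for the first kind is then also spent on the second kind, where half of it would suffice.

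The next theorem shows what happens when $c$ is lowered. Put
$$\rho=\frac{KL(0,\mu^*)}{KL(0,\mu^\circ)}>1 .$$

**Theorem 3.3.** Run Hellinger-UCB with $c>0$ on any family of Section 2.

(a) If $2c\rho>1$, then every sub-optimal arm satisfies $\limsup_T\mathbb E[N_i(T)]/\log T\le c/B(\mu_i,\mu^*)$.

(b) If $2c\rho\le1$ and the optimal arm is unique, then $\bar R_T=T^{\,1-2c\rho+o(1)}$.

*Proof.* See Appendix A.2. ∎

Since $\rho$ can be arbitrarily close to $1$, Hellinger-UCB is consistent exactly when $c\ge1/2$. The logarithmic bound in [9, Theorem 3.1] is therefore false for every $c\in(1/4,1/2)$. The error is in [9, Lemma B.2], which replaces $H^2$ by $KL/4$. That approximation is local, and by (2.2) it fails when the best arm has returned only zeros.

If the Hellinger score is kept, then $c=1/2$ cannot be improved on any two-armed instance.

**Corollary 3.4.** Let $K=2$, and take a family and its score from Table 1, with $\sigma=1$. For every bonus that makes the two-term policy consistent, and on every instance, the sub-optimal arm satisfies
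$$\liminf_{T\to\infty}\frac{\mathbb E[N_i(T)]}{\log T}\ge\frac1{2B(\mu_i,\mu^*)}.$$

*Proof.* See Appendix A.3. ∎

## 4 Numerical Examples

The simulations in [9] favour Hellinger-UCB over KL-UCB, and that paper recommends $c$ slightly above $1/4$. We evaluate Theorem 3.3 on its two instances with $c=0.26$. The numbers below come from the formulas, not from simulation.

### 4.1 Setting 1: Bernoulli rewards

The best mean is $0.1$, and the means $0.01$, $0.02$ and $0.05$ occur three times each. Here $\rho=\log0.9/\log0.95\approx2.054$, so part (a) applies for $c>0.244$. The coefficient of $\log T$ in the regret is at most $15.1$, while $C(\boldsymbol\mu)\approx17.4$.

### 4.2 Setting 2: Poisson rewards

The best mean is $0.1$, and the means $0.03$, $0.04$ and $0.05$ occur twice each. Here $\rho=2$, so part (a) applies exactly for $c>1/4$. The coefficient of $\log T$ is at most $14.3$, while $C(\boldsymbol\mu)\approx15.8$.

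### 4.3 Interpretation of the results

Both instances lie just inside the logarithmic region. There Hellinger-UCB beats the Lai–Robbins constant, which is possible only because it is not consistent. If one mean is raised from $0.05$ to $0.09$, the regret becomes polynomial, with exponent about $0.42$ in both settings.

## 5 Beyond The Factor Of Two

Theorem 3.2 allows two terms, with one fixed score and scale. We now show that both restrictions are needed.

### 5.1 Drawing the index at random

In each round, the following algorithm draws a parameter, shared by all arms, and uses the corresponding two-term index. A shared draw also appears in RandUCB [19]. There it changes only the bonus, which by Theorem 3.2 is not enough.

**Algorithm 1.** Pull each arm once. In each later round, make a fresh independent draw as follows.

- *Poisson rewards.* Draw $s$ from the standard exponential distribution and set
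$$a=\frac1s\log\frac{e^s-1}{s},\qquad \lambda=\frac{1-e^{-as}}{\big(1-(1+s)e^{-s}\big)^a}.$$
Pull an arm that maximizes $\hat\mu_i^{\,a}+\lambda\,\delta^a$.

- *Bernoulli rewards.* Draw $(\alpha,\beta)$ uniformly from $\{0<\alpha<\beta<1\}$ and set $k=KL(\alpha,\beta)$. Let $\sigma$ interpolate linearly between $\sigma(0)=1-e^{-k}$, $\sigma(\alpha)=\beta-\alpha$ and $\sigma(1)=0$. Pull an arm that maximizes $\hat\mu_i+\sigma(\hat\mu_i)\min\{1,\delta/k\}$.

As $s\to0$, the Poisson index tends to $\sqrt{\hat\mu_i}+\sqrt{\delta/2}$, which is Hellinger-UCB with $c=1/4$.

**Theorem 5.1.** Algorithm 1 has $\kappa=1$ for Poisson rewards with $M=(0,\infty)$ and for Bernoulli rewards with $M=(0,1)$. If its parameter is instead fixed at any single value, the regret is at least a positive power of $T$ on some instance.

*Proof.* See Appendix A.4. ∎

### 5.2 Adding a third term

A Bernstein-type index, as in [4], also goes below two.

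**Proposition 5.2.** For Poisson rewards, the index $\hat\mu_i+\sqrt{2\hat\mu_i\delta}+\delta$ has $\kappa\le(1+\sqrt2)/2$.

*Proof.* See Appendix A.5. ∎

| Algorithm | Root finding | Ratio $\kappa$ |
|---|---|---|
| Hellinger-UCB, $c<1/2$ | No | $\infty$ |
| Hellinger-UCB, $c=1/2$ | No | $2$ |
| Best two-term policy | Allowed | $2$ |
| Three-term index | No | at most $1.21$ |
| Algorithm 1 | No | $1$ |
| KL-UCB [6] | Yes | $1$ |

*Table 2: Comparison for Poisson rewards.*

## 6 Conclusion

Hellinger-UCB does not attain the Lai–Robbins bound on the Bernoulli or the Poisson model for any $c$. With $c=1/2$ it has a different optimality property. For Poisson counts and for click rates below one half, its ratio of two is the smallest that any two-term index can have. A third term lowers the ratio, and redrawing the index in each round brings it down to one. The best ratio for a fixed index with three or more terms remains open.

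## Appendix A: Proofs Of The Theorems

The lemmas used here are proved in Appendix B. For a two-term policy and $x<y$ in $M$, define
$$z(x,y)=\frac{g(y)-g(x)}{\sigma(x)}>0 .$$

### A.1 Proof of Theorem 3.2

**Part (a).** We may assume $\kappa<\infty$. Put $m=2/(2-p)\ge2$ and $\Gamma=m/(2v)$. We write means as $m$-th powers, and set
$$G(s)=g(s^m),\quad S(s)=\sigma(s^m),\quad Z(r,s)=z(r^m,s^m),\quad D(r,s)=KL(r^m,s^m).$$

*Step 1: the divergence near zero.* Since $mp=2m-2$, a substitution in (2.1) gives
$$D(r,s)=(1+o(1))\,\frac mv\int_r^su\big(1-(r/u)^m\big)\,du$$
as $s\to0$, uniformly in $0<r<s$. For $0\le q\le1$,
$$\max\{1,mq^{m-1}\}(1-q)\le1-q^m\le\min\{1,m(1-q)\}.$$
Therefore
$$(1-o(1))\,\Gamma\max\{1,m(r/s)^{m-1}\}(s-r)^2\le D(r,s)\le(1+o(1))\,\Gamma\min\{s^2,m(s-r)^2\}. \tag{A.1}$$
In particular $D(r,s)\asymp(s-r)^2$. By Lemma B.2, there is $s_0>0$ such that
$$Z(r,s)\asymp s-r\qquad\text{for }0<r<s\le s_0. \tag{A.2}$$

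*Step 2: the score and the scale near zero.* Suppose that $G(0+)=-\infty$. Then for each fixed $s<s_0$,
$$\frac{Z(r,s)}{Z(r,s_0)}=\frac{G(s)-G(r)}{G(s_0)-G(r)}\to1\qquad(r\to0).$$
By (A.2) this quotient is $O(s/s_0)$, a contradiction for small $s$. So $G(0+)$ is finite, and we subtract a constant from $g$ to make it $0$.

Now $S(r)=(G(s_0)-G(r))/Z(r,s_0)\asymp1$ for $r\le s_0/2$. Letting $r\to0$ in $G(s)-G(r)=S(r)Z(r,s)$ gives $G(s)\asymp s$. Hence the numbers
$$\ell=\liminf_{r\to0}S(r),\qquad w=\limsup_{s\to0}\frac{G(s)}s$$
are positive and finite.

*Step 3: a pair of means with ratio near zero.* Choose $s_k\to0$ with $G(s_k)/s_k\to w$. Then choose $r_k$ with $r_k/s_k\to0$ and $S(r_k)\to\ell$. As $k\to\infty$,
$$Z(r_k,s_k)=(1+o(1))\frac{ws_k}{\ell},\qquad D(r_k,s_k)\le(1+o(1))\,\Gamma s_k^2. \tag{A.3}$$

*Step 4: a pair of means with ratio near one.* Fix an integer $L>2m$ and put $h_k=(1-2/L)s_k$. Consider the $L^2-L$ intervals $[jh_k,(j+1)h_k]$ with $L\le j<L^2$. The increments of $G$ over them sum to at most $G(L^2h_k)\le(1+o(1))wL^2h_k$. At their left endpoints, $S\ge(1-o(1))\ell$. So for some $j=j_k$,
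$$Z\big(jh_k,(j+1)h_k\big)\le(1+o(1))\frac{L}{L-1}\cdot\frac{wh_k}{\ell}=(1+o(1))\frac{L-2}{L-1}\cdot\frac{ws_k}{\ell}.$$
Put $x=(jh_k)^m$ and $y=((j+1)h_k)^m$. For large $k$, (A.3) and (A.1) give
$$z(x,y)<z(r_k^m,s_k^m),\qquad KL(x,y)\ge(1-o(1))\,\Gamma m\Big(\frac L{L+1}\Big)^{m-1}h_k^2. \tag{A.4}$$

*Step 5: the hard instance.* Take $\boldsymbol\mu=(y,x,y/2,\dots,y/2)$. We have $(y-x)/y\le m/L<1/2$, so $x>y/2$. For $u\in[y/2,y)$ and small $y$, (2.1) gives $(y-u)/KL(u,y)\asymp y^p/(y-u)$. Thus
$$C(\boldsymbol\mu)\le\big(1+O(1/L)\big)\frac{y-x}{KL(x,y)},$$
where the implied constant depends only on $K$ and $p$.

By (A.4) and Lemma B.1, on this instance $\liminf_T\bar R_T/\log T\ge(y-x)/D(r_k,s_k)$. We divide by $C(\boldsymbol\mu)$, apply (A.3) and (A.4), and let $k\to\infty$. This gives
$$\kappa\ge\frac{m\,\big(L/(L+1)\big)^{m-1}(1-2/L)^2}{1+O(1/L)}.$$
Letting $L\to\infty$ yields $\kappa\ge m$.

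**Part (b).** Suppose that $\kappa<\infty$. We now write means as $1-e^{-\alpha}$, and set $G(\alpha)=g(1-e^{-\alpha})$. By (2.1),
$$KL(1-e^{-\alpha},1-e^{-\beta})=e^{-\alpha}\int_0^{\beta-\alpha}\frac{1-e^{-u}}{1-e^{-\alpha-u}}\,du.$$
The integrand lies between $1-e^{-u}$ and $1$. So for $\beta-\alpha\ge1$, the divergence lies between $e^{-\alpha-1}(\beta-\alpha)$ and $e^{-\alpha}(\beta-\alpha)$.

Let $\phi(\alpha)$ be a suitable constant multiple of $e^{-\alpha/2}\sigma(1-e^{-\alpha})$. By Lemma B.2, there are constants $\Lambda\ge1$ and $u_0>0$ such that
$$\phi(\alpha)\sqrt{\beta-\alpha}\le G(\beta)-G(\alpha)\le\Lambda\,\phi(\alpha)\sqrt{\beta-\alpha}\qquad\text{if }1\le\beta-\alpha\le u_0e^\alpha. \tag{A.5}$$

Choose an integer $n>4\Lambda^4$, put $L=4\Lambda^2n$, and choose $\alpha>0$ with $u_0e^\alpha\ge L$. For $0\le j<n$, (A.5) gives
$$\Lambda\,\phi(\alpha+j)\sqrt L\ \ge\ G(\alpha+L)-G(\alpha+j)\ \ge\ G(\alpha+L)-G(\alpha+n)\ \ge\ \phi(\alpha)\big(\sqrt L-\Lambda\sqrt n\big).$$
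The right side equals $\phi(\alpha)\sqrt L/2$, so $\phi(\alpha+j)\ge\phi(\alpha)/(2\Lambda)$. Summing (A.5) over unit steps, we obtain
$$\Lambda\,\phi(\alpha)\sqrt n\ \ge\ G(\alpha+n)-G(\alpha)\ \ge\ \sum_{j=0}^{n-1}\phi(\alpha+j)\ \ge\ \frac{n\,\phi(\alpha)}{2\Lambda}.$$
Hence $n\le4\Lambda^4$, a contradiction.

**Part (c).** By part (a), only the upper bounds remain. For $c=1/2$, Theorem 3.3(a) applies to every instance and bounds $\limsup_T\mathbb E[N_i(T)]/\log T$ by $1/(2B(\mu_i,\mu^*))$. In the three listed cases $V$ is non-decreasing on $M$. By Lemma B.3, the bound is then at most $2/KL(\mu_i,\mu^*)$.

For Tweedie rewards, (A.1) holds for all $0\le r<s$ without the $o(1)$ terms. So $d(x,y)=\Gamma(y^{1/m}-x^{1/m})^2$ satisfies $d\le KL\le m\,d$. The $m$-th power of the stated index reaches a level $y>\hat\mu_i$ exactly when $d(\hat\mu_i,y)\le\delta$. Lemma B.5 with $\eta=1$ gives $\kappa\le m$. ∎

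### A.2 Proof of Theorem 3.3

Apply Lemma B.5 with $d=B/c$ and $\eta=2c$. Its hypotheses hold by Lemma B.3. This proves (a) and the upper bound in (b).

For the lower bound, let arm 1 be optimal and let arm 2 have mean $\mu^\circ$. Fix $0<y<\mu^\circ$. A random walk with positive drift stays non-negative forever with positive probability. So, with some probability $\pi>0$, all the empirical means of arm 2 are at least $y$.

Put $n=\lfloor2c\log T/KL(0,y)\rfloor+1$. Independently of arm 2, the first $n$ rewards of arm 1 are all zero with probability $e^{-nKL(0,\mu^*)}$. Suppose that both events occur. By (2.2), $B(0,y)>c\log T/n$. So once arm 1 has been pulled $n$ times, its index stays below $y$ until time $T$, and it is not pulled again. Therefore, for large $T$,
$$\bar R_T\ge(\mu^*-\mu^\circ)(T-n)\,\pi\,e^{-nKL(0,\mu^*)}\asymp T^{\,1-2c\,KL(0,\mu^*)/KL(0,y)}.$$
Letting $y\uparrow\mu^\circ$ completes the proof. ∎

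### A.3 Proof of Corollary 3.4

Let the means be $x<y$. Since $g(0)=0$, there is $y_0\in(0,y)$ with $g(y_0)=g(y)-g(x)$. By Table 1, $B(0,y_0)=B(x,y)$.

If $y'\in(y_0,y)$ and $x'>0$ is small enough, then $z(x,y)<z(x',y')$. Lemma B.1 gives $\liminf_T\mathbb E[N_i(T)]/\log T\ge1/KL(x',y')$. Let $x'\to0$ and then $y'\downarrow y_0$. By (2.2), $KL(x',y')\to2B(0,y_0)$. ∎

### A.4 Proof of Theorem 5.1

Let $\xi$ denote the random parameter. For Poisson rewards put $W(x,\delta,\xi)=(x^a+\lambda\delta^a)^{1/a}$, and for Bernoulli rewards let $W$ be the index itself. In both cases the algorithm maximizes $W$. The function $W$ is continuous, non-decreasing in $\delta$, and at least $x$. We check two further properties.

- (P1) $KL(x,W(x,\delta,\xi))\le\delta$ for every $\xi$.
- (P2) If $0\le x\le y$, $y\in M$ and $\delta>KL(x,y)$, then $W(x,\delta,\xi)>y$ for some $\xi$.

*Poisson rewards.* The function $a(r)=r^{-1}\log\int_0^1e^{ru}\,du$ increases strictly from $1/2$ to $1$ on $(0,\infty)$. Indeed, the logarithm of the integral is strictly convex in $r$ and vanishes at $0$.

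Fix $s$ and write $a=a(s)$. For $x=ye^{-r}$ we have
$$\frac{y^a-x^a}{KL(x,y)^a}=f(r):=\frac{1-e^{-ar}}{\big(1-(1+r)e^{-r}\big)^a},\qquad \frac{f'(r)}{a\,f(r)}=\frac1{e^{ar}-1}-\frac1{e^{a(r)r}-1}.$$
So $f$ decreases on $(0,s)$ and increases on $(s,\infty)$. Its minimum is $f(s)=\lambda$, and $\lambda<f(\infty)=1$. Thus $y^a-x^a\ge\lambda\,KL(x,y)^a$ for $0\le x<y$, with equality when $y=xe^s$. This proves (P1).

For (P2), take $s=\log(y/x)$ if $0<x<y$, and any $s$ if $x=y$. If $x=0$, take $s$ large: then $W=\lambda^{1/a}\delta$ tends to $\delta>KL(0,y)=y$.

*Bernoulli rewards.* The point $(x,x+\sigma(x))$ is a convex combination of $(0,1-e^{-k})$, $(\alpha,\beta)$ and $(1,1)$. At these points $KL$ equals $k$, $k$ and $0$. By joint convexity, $KL(x,x+\sigma(x))\le k$. Taking a further convex combination with $(x,x)$ gives $KL(x,W)\le k\min\{1,\delta/k\}\le\delta$, which is (P1).

For (P2) with $x>0$, take $\alpha=x$ and $\beta>y$ with $KL(x,\beta)\le\delta$, so that $W=\beta$. For $x=0$, take any $(\alpha,\beta)$ with $k=\delta$, so that $W=1-e^{-\delta}>y$.

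*Optimality.* We apply Lemma B.4. By (P1), its condition (i) holds with $d=KL$. Fix $y\in(\mu^\circ,\mu^*)$ and $1<\gamma<KL(0,\mu^*)/KL(0,y)$. By Lemma B.3, $\delta(x):=KL(x,\mu^*)/\gamma$ exceeds $KL(x,y)$ for every $x\in[0,y]$.

The law of $\xi$ has full support. So by (P2) and continuity, the function
$$x\mapsto\mathbb P\{W(x,\delta(x),\xi)>y\}$$
is positive on $[0,y]$. It is lower semicontinuous by Fatou's lemma, and hence has a positive minimum. This gives condition (ii) with $\gamma>1$, and so $\kappa=1$.

*A fixed parameter.* For Poisson rewards, an arm with only zero rewards has $W=\lambda^{1/a}\delta$. This equals its Hellinger-UCB index for $2c=\lambda^{1/a}<1$. The lower bound argument of A.2 applies unchanged, and gives polynomial regret when the optimal arm is unique and $\lambda^{1/a}\mu^*/\mu^\circ<1$.

For Bernoulli rewards, take an instance with a unique optimal arm and fix $y$ with $1-e^{-k}<y<\mu^\circ$. With positive probability, the first reward of the optimal arm is zero and all the empirical means of a second-best arm are at least $y$. The optimal arm is then never pulled again, so the regret is linear. ∎

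### A.5 Proof of Proposition 5.2

For $x<y$, define $d=d(x,y)$ by $y=x+\sqrt{2xd}+d$. If $x=0$, then $d=KL(0,y)$. Otherwise put $e=\sqrt{2d/x}$, so that $y/x=1+e+e^2/2$. Then
$$KL(x,y)-d=x\Big(e-\log\big(1+e+\tfrac{e^2}2\big)\Big)=x\int_0^e\frac{u^2\,du}{2+2u+u^2}.$$
The integrand lies between $0$ and $u/(2+2\sqrt2)$. Hence $d\le KL\le\frac{1+\sqrt2}2\,d$. Lemma B.5 with $\eta=1$ completes the proof. ∎

## Appendix B: Supporting Lemmas

The first lemma transfers the exploration that is required on one instance to another instance.

**Lemma B.1.** Consider a consistent two-term policy. Let $x<y$ and $x'<y'$ be points of $M$ with $z(x,y)<z(x',y')$. On every instance with $\mu_1=y$, $\mu_2=x$ and $\mu_i\le x$ for $i\ge3$,
$$\liminf_{T\to\infty}\frac{\bar R_T}{\log T}\ge\frac{y-x}{KL(x',y')}.$$
The same holds after any relabelling of the arms.

*Proof.* Run the policy on this instance and on the instance $(y',x',\dots,x')$, using the same bonuses $b_i(n,t)$ in both runs. Primes refer to the second run.

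By Theorem 1.1, in both runs arm 2 is almost surely pulled infinitely often. Let $J(t)=t-N_1(t)$. Consistency gives $\mathbb E[J(t)]=o(\sqrt t)$, so $\sum_j\mathbb P\{J(2^j)\ge2^{j-3}\}<\infty$. Since $J$ is non-decreasing, the Borel–Cantelli lemma shows that almost surely $J(t)\le t/4$ for all large $t$. The same holds in the second run.

So the empirical means of arms 1 and 2 converge in both runs. By condition 3 of Definition 3.1, $I_1(t)\to g(y)$ and $I_1'(t)\to g(y')$ almost surely.

Fix $z_0$ strictly between $z(x,y)$ and $z(x',y')$. There is an almost surely finite time $\tau\ge K$ such that, in all rounds $t>\tau$, both scales below are positive and
$$\frac{I_1(t)-g(\hat\mu_2)}{\sigma(\hat\mu_2)}<z_0<\frac{I_1'(t)-g(\hat\mu_2')}{\sigma(\hat\mu_2')}. \tag{B.1}$$

Suppose that the second run pulls arm 2 in a round $t>\tau$, and that $J(t-1)\le N_2'(t-1)$. The right inequality in (B.1) gives $b_2(N_2'(t-1),t)>z_0>0$. Since $N_2(t-1)\le J(t-1)\le N_2'(t-1)$, condition 2 gives $b_2(N_2(t-1),t)>z_0$. The left inequality in (B.1) then gives $I_2(t)>I_1(t)$. So the first run does not pull arm 1, and $J$ increases in this round.

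After time $\tau$, therefore, the difference $N_2'-J$ can increase only when it is negative, and then only by one. It follows that
$$J(T)\ge N_2'(T)-\tau\qquad\text{for all }T.$$
Apply Theorem 1.1 to the second run. Since $\tau$ is finite, $\mathbb P\{J(T)\ge(1-\epsilon)\log T/KL(x',y')\}\to1$ for every $\epsilon>0$. The claim follows from $\bar R_T\ge(y-x)\,\mathbb E[J(T)]$. ∎

**Lemma B.2.** If a two-term policy has $\kappa<\infty$, then there is $u_0>0$ such that
$$z(x,y)\asymp\sqrt{KL(x,y)}$$
uniformly over all $x<y$ in $M$ with $KL(x,y)\le u_0$.

*Proof.* Put $\kappa'=(K-1)\kappa$. The instance $(y,x,\dots,x)$ has $C(\boldsymbol\mu)=(K-1)(y-x)/KL(x,y)$. So the contrapositive of Lemma B.1 gives
$$KL(x,y)>\kappa'\,KL(x',y')\quad\Longrightarrow\quad z(x,y)\ge z(x',y'). \tag{B.2}$$

Fix a compact interval of positive length in $M$, and cut it into $n$ equal pieces. By (2.1), the endpoints of each piece have divergence between $c_1/n^2$ and $c_2/n^2$. The increments of $g$ over the pieces have a fixed positive sum, and $\sigma\asymp1$ on the interval. Hence some piece has $z\ge c_3/n$, and some piece has $z\le c_4/n$. The positive constants $c_1,\dots,c_4$ do not depend on $n$.

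Now let $u=KL(x,y)$ be small. Take $n=\lfloor\sqrt{\kappa'c_2/u}\rfloor+1$. Then $u>\kappa'c_2/n^2$, so (B.2) gives $z(x,y)\ge c_3/n$. Next take $n=\lceil\sqrt{c_1/(\kappa'u)}\rceil-1\ge1$. Then $c_1/n^2>\kappa'u$, so (B.2) with the two pairs exchanged gives $z(x,y)\le c_4/n$. In both cases $1/n\asymp\sqrt u$. ∎

The next lemma collects elementary facts about the two divergences.

**Lemma B.3.** Let $0\le x\le y<\bar\mu$ with $y>0$.

1. $B(x,y)$ is continuous and strictly increasing in $y$, and $2B(x,y)\le KL(x,y)$.
2. If $V$ is non-decreasing between $x$ and $y$, then $KL(x,y)\le4B(x,y)$.
3. The quotient $KL(x,y)/KL(0,y)$ is non-decreasing in $y$.

*Proof.* For $x=0$, the first two statements follow from (2.1) and (2.2). Otherwise, let $\theta$ and $\theta+h$ be the natural parameters of $x$ and $y$. Then
$$B=\tfrac12\big(\psi(\theta)+\psi(\theta+h)\big)-\psi(\theta+h/2),$$
which is strictly increasing in $h\ge0$ because $\psi'$ is. Taylor's formula gives
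$$KL=h^2\int_0^1(1-s)\,\psi''(\theta+sh)\,ds,\qquad 2B=h^2\int_0^1\min\{s,1-s\}\,\psi''(\theta+sh)\,ds.$$
This proves the first statement.

The function $2\min\{s,1-s\}-(1-s)$ has integral zero. It is negative on $(0,1/3)$ and positive on $(1/3,1)$. Its integral against a non-decreasing function is therefore non-negative, which proves the second statement.

By (2.1), $KL(x,y)/KL(0,y)$ is the average of the non-decreasing function $\max\{0,1-x/u\}$ over $u\in(0,y)$, with weight $u/V(u)$. This proves the third statement. ∎

The upper bounds follow the usual analysis of UCB policies [5, 8], adapted to a shared random parameter. We use the Chernoff bound: if $\hat\mu_{i,n}$ is the mean of the first $n$ rewards of arm $i$, then
$$\mathbb P\{\hat\mu_{i,n}\le\mu_i,\ KL(\hat\mu_{i,n},\mu_i)\ge u\}\le e^{-nu}, \tag{B.3}$$
and the same holds for the upper tail.

**Lemma B.4.** Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. and independent of the rewards. Consider a policy that pulls each arm once and then maximizes $W(\hat\mu_i,\log t/N_i,\xi_t)$, where $W(x,\delta,\xi)\ge x$. Fix an instance and assume the following.

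(i) There is a continuous positive function $d$ on $\{0<x<u<\bar\mu\}$ such that $W(x,\delta,\xi)\ge u$ implies $d(x,u)\le\delta$.

(ii) There are $y\in(\mu^\circ,\mu^*)$ and $\gamma,q>0$ such that $\mathbb P\{W(x,\delta,\xi)\ge y\}\ge q$ whenever $0\le x<y$ and $\gamma\delta\ge KL(x,\mu^*)$.

Then $\bar R_T=O\big(\log T+\sum_{t\le T}t^{-\gamma}\log t\big)$. If $\gamma>1$, then every sub-optimal arm satisfies $\limsup_T\mathbb E[N_i(T)]/\log T\le1/d(\mu_i,\mu^*)$.

*Proof.* Only rounds $t>K$ are counted below.

*Pulls with a high index.* For a sub-optimal arm $i$ and $u\in[y,\mu^*)$, let $Q_i^u(T)$ count the rounds up to $T$ in which $i$ is pulled with index at least $u$. Fix a small $\epsilon>0$, and let $Y_i$ be the number of $n$ with $|\hat\mu_{i,n}-\mu_i|>\epsilon$. By (B.3), $\mathbb E[Y_i]<\infty$. Different pulls of an arm occur at different counts. So (i) gives, for all $T$ simultaneously,
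$$Q_i^u(T)\le Y_i+\frac{\log T}{\min_{|x-\mu_i|\le\epsilon}d(x,u)}. \tag{B.4}$$
Put $Q(T)=\sum_{i:\Delta_i>0}Q_i^y(T)$. Let $\zeta_u\le\infty$ be the supremum of the rounds in which all optimal arms have empirical mean below $u$, with $\zeta_u=1$ if there is no such round.

*Low rounds.* Call a round *low* if all optimal arms have empirical mean below $y$, and let $F(T)$ count the low rounds up to $T$. Let arm 1 be optimal. Call a low round $t$ *blocked* if $N_1\,KL(\hat\mu_1,\mu^*)>\gamma\log t$. By (B.3) and a union bound over $N_1$, round $t$ is blocked with probability at most
$$\sum_{n\ge1}\min\{t^{-\gamma},e^{-nKL(y,\mu^*)}\}=O(t^{-\gamma}\log t).$$

Whether a round is low and unblocked is determined by the past. In such a round, by (ii), the pulled arm has index at least $y$ with conditional probability at least $q$. If that arm is sub-optimal, the pull is counted by $Q(\min\{T,\zeta_y\})$. If it is optimal, its empirical mean is below $y$, and by (B.3) the expected total number of such pulls is $O(1)$. Therefore
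$$\mathbb E[F(T)]\le O\Big(1+\sum_{t\le T}t^{-\gamma}\log t\Big)+\frac1q\,\mathbb E\big[Q(\min\{T,\zeta_y\})\big]. \tag{B.5}$$
Outside the low rounds the largest index is at least $y$. So there are at most $K+Q(T)+F(T)$ sub-optimal pulls, and the first claim follows from (B.4) and (B.5).

*The constant.* Let $\gamma>1$. Then the regret is $O(\log T)$, so almost surely some optimal arm is pulled infinitely often. Hence $\zeta_y\le\zeta_u<\infty$ almost surely for $u\in[y,\mu^*)$. By (B.4) and bounded convergence,
$$\mathbb E\big[Q(\min\{T,\zeta_u\})\big]=o(\log T).$$
By (B.5), also $\mathbb E[F(T)]=o(\log T)$.

A pull with index below $u$ can occur only up to time $\zeta_u$. A pull with index below $y$ can occur only in a low round. Thus
$$N_i(T)\le1+Q_i^u(T)+Q(\min\{T,\zeta_u\})+F(T).$$
Take expectations, divide by $\log T$ and apply (B.4). Letting $T\to\infty$, then $\epsilon\to0$, and then $u\uparrow\mu^*$ proves the second claim. ∎

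**Lemma B.5.** Consider a policy as in Lemma B.4 whose index $W(x,\delta)\ge x$ is deterministic. Suppose that for $0\le x<y<\bar\mu$,
$$W(x,\delta)\ge y\iff d(x,y)\le\delta,$$
where $d$ is positive, continuous for $x>0$, and satisfies $\eta\,d\le KL$ for some $\eta>0$.

1. If $\eta\rho>1$, then $\limsup_T\mathbb E[N_i(T)]/\log T\le1/d(\mu_i,\mu^*)$ for every sub-optimal arm.
2. If $\eta\rho\le1$, then $\bar R_T\le T^{\,1-\eta\rho+o(1)}$.

*Proof.* Condition (i) of Lemma B.4 holds by assumption. Fix $y\in(\mu^\circ,\mu^*)$ and put $\gamma=\eta\,KL(0,\mu^*)/KL(0,y)$. For $0\le x<y$, Lemma B.3 gives
$$KL(x,\mu^*)\ge\frac{KL(0,\mu^*)}{KL(0,y)}\,KL(x,y)\ge\gamma\,d(x,y).$$
So condition (ii) holds with $q=1$. As $y\downarrow\mu^\circ$ we have $\gamma\uparrow\eta\rho$, and both claims follow from Lemma B.4. ∎
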